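# On the approximation rate of nonnegative expansions of bivariate functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation of a nonnegative function $\kappa(y,x)$ by a sum of $M$ products $\psi_m(y)\phi_m(x)$ with nonnegative factors. The function has Hölder smoothness $s$ in $x\in D=(0,1)^d$ and needs no regularity in $y\in\Omega$. For $\kappa\in L^\infty(\Omega,C^s(D))$, we prove that the worst-case uniform error is $M^{-\min\{s,s_d\}/d+o(1)}$, where
$$s_1=\infty,\qquad s_d=\frac{4d}{d-1}\quad(2\le d\le5),\qquad s_d=\frac{2d}{d-3}\quad(d\ge5).$$
Thus nonnegative factors retain the exponent $s/d$ of the singular value decomposition exactly up to the smoothness $s_d$. For $\kappa\in L^2(\Omega,C^s(D))$ and the $L^2$-error, we obtain the exponent $\min\{s,s_d+\frac12\}/d$, and we show that it is optimal if $d\le2$ or $s\le s_d+\frac12$. The results are applied to truncations of a random diffusion coefficient which are elliptic by construction.

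**Keywords:** nonnegative low-rank approximation, bivariate functions, saturation, PDEs with random coefficient

## 1 Introduction

Separated representations with nonnegative factors occur in several fields. In statistics they describe mixtures of product distributions [11]. In optimization their length is the size of a linear programming formulation [16]. In model order reduction they lead to parametrically coercive problems, whose stability can be verified term by term [15].

Without a sign constraint, the best representation in $L^2$ is the singular value decomposition (SVD), or Karhunen–Loève expansion. Griebel and Li [9] showed that its $M$-term error is $\mathcal O(M^{-s/d})$ for $\kappa\in L^2(\Omega,H^s(D))$; see also [4]. A truncated SVD need not be positive, however. When they apply their estimate to an elliptic PDE, they therefore have to assume that the truncated coefficient is still elliptic [9, Assumption 4.3].

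In this article, we ask which rate remains if positivity is built into the expansion. As in [9], all smoothness is carried by $x$, and $\Omega$ may be infinite-dimensional.

Table 1: Exponents $\rho$ of the $M$-term error $M^{-\rho+o(1)}$.

| reference | $\kappa(y,x)$ | factors | norm | exponent |
|---|---|---|---|---|
| [9] | $L^2(\Omega,H^s(D))$ | signed | $L^2$ | $s/d$, sharp |
| positive linear operators, cf. [10] | $L^\infty(\Omega,C^s(D))$ | nonnegative | $L^\infty$ | $\min\{s,2\}/d$ |
| this article | $L^\infty(\Omega,C^s(D))$ | nonnegative | $L^\infty$ | $\min\{s,s_d\}/d$, sharp |
| this article | $L^2(\Omega,C^s(D))$ | nonnegative | $L^2$ | $\min\{s,s_d+\frac12\}/d$, sharp if $d\le2$ or $s\le s_d+\frac12$ |

We begin with earlier work. Multilinear interpolation in $x$ has nonnegative factors, but it gains nothing from smoothness beyond $s=2$. This is an instance of the classical saturation of positive linear operators [10]. For special kernels, nonlinear methods do much better. For example, the reflections of Ben-Tal and Nemirovski [3] give exponential convergence for $(x-y)^2$. Lower bounds for approximate nonnegative factorizations were proved in [5, 7] for growing dimension. We are not aware of an earlier determination of the rate for smoothness classes in a fixed dimension.

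Our main result, Theorem 3.2, determines the uniform exponent for all $s$ and $d$. There is no saturation for $d=1$. For $d=2$ and $d=3$, saturation sets in at $s=8$ and $s=6$, respectively. The factors $\phi_m$ that we construct do not depend on $\kappa$. In $L^2$, the critical smoothness is $17/2$ for $d=2$ and tends to $5/2$ as $d\to\infty$. For $d\ge3$ and $s>s_d+\frac12$, our two $L^2$-bounds do not match.

For the upper bound, each $\phi_m$ is spread over many thin planks. One plank follows the zero set of $\kappa(y,\cdot)$, and the others must avoid it. This is related to the minimal distance problem for points and lines, for which Cohen, Pohoata and Zakharov [6] proved an upper bound and Pohoata [13] gave a matching construction from number fields. We need a stronger, quadratic separation. We obtain it from a digit construction based on Behrend's sphere argument [2], and we iterate it self-affinely as in [12]. The reduction to a smooth zero set uses the splitting of Fefferman and Phong [8]. The lower bound combines the smoothing property of the Radon transform, cf. [6], with analogues of Razborov's rectangle method [14] and of the conditioning in [1].

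Section 2 introduces the setting and two facts about cones. Section 3 contains the upper and lower bounds. In Section 4, we turn to elliptic PDEs with random coefficient. Section 5 lists the remaining questions.

## 2 Preliminaries

Let $D=(0,1)^d$, $D^*=(-1,2)^d$, $s>0$ and $k=\lceil s\rceil-1$. The space $C^s$ consists of the functions with bounded derivatives up to order $k$ whose $k$-th derivatives are Hölder continuous with exponent $s-k$. For a probability space $\Omega$, a jointly measurable $\kappa\ge0$ and $p\in\{2,\infty\}$, let
$$e_M^+(\kappa)_p=\inf_{\phi_m,\psi_m\ge0}\Big\|\kappa-\sum_{m=1}^M\psi_m(y)\phi_m(x)\Big\|_{L^p(\Omega\times D)}.$$
We denote by $E_M^+(s,d)_p$ the supremum of this error over all $\Omega$ and all $\kappa\ge0$ with $\|\kappa\|_{L^p(\Omega,C^s(D))}\le1$. We set
$$n=d-1,\qquad \gamma_d=\max\{n/2,\,n-2\},\qquad s_d=2d/\gamma_d,\qquad \varrho=\max\{d/s,\,\gamma_d/2\}.$$

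A *cone of size $M$* is the set of nonnegative linear combinations of $M$ fixed bounded nonnegative functions, its generators. All polynomials have total degree at most $r$, where $r\ge k$ is an arbitrary fixed integer. For a power of two $N$, let $V_N$ be the space of piecewise polynomials on the grid of side $1/N$ in $D$.

**Lemma 2.1.** *Let $\Lambda\ge1$, and let $J$ disjoint axis-parallel boxes be given. The functions which on each box are nonnegative polynomials with $\sup\le\Lambda\inf$ lie in one cone of size $C(\Lambda,r,d)J$.*

*Proof.* By Markov's inequality, each box splits into boundedly many equal boxes on which the polynomial is zero or has $\sup/\inf$ as close to one as we wish. On these boxes its tensor Bernstein coefficients are nonnegative. □

We will need exact representations of piecewise polynomials.

**Definition 2.1.** Let $\mathcal F\subset C^s(D)$ be a bounded set of nonnegative functions. Let $\mathcal N(\tau,N)$ be the least size of a cone which contains every $G\in V_N$ such that $f+\tau\le G\le f+2\tau$ for some $f\in\mathcal F$. We call $\mathcal F$ *tame* if, for every $\eta>0$,
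$$\mathcal N(\tau,N)\lesssim(N^d+\tau^{-\varrho})\tau^{-\eta}\qquad\text{for all }N\text{ and }0<\tau\le1 .$$

**Lemma 2.2.** *The set $\mathcal F$ is tame if and only if the following holds for every $\eta>0$. For $0<\tau\le1$, there are $N'\asymp\tau^{-1/s}$ and a cone of size $\lesssim\tau^{-\varrho-\eta}$ which contains, for each $f\in\mathcal F$, some $\tilde f\in V_{N'}$ with $|f-\tilde f|\lesssim\tau$.*

*Proof.* If $\mathcal F$ is tame, take piecewise Taylor polynomials with error at most $\tau/2$ and add $3\tau/2$. Conversely, after changing $\tau$ by a constant factor we have $|f-\tilde f|\le\tau/2$. Then $G-\tilde f\in V_{\max\{N,N'\}}$ has values in $[\tau/2,5\tau/2]$, and Lemma 2.1 applies. □

Some conventions close this section. We write $x=(\xi,z)$ with $\xi\in\mathbb R^n$. Constants in $\lesssim$ and $\asymp$ may depend on $d,s,r,\eta$ and the parameters of a function class, but not on the individual function. Floors and residues of vectors are taken componentwise.

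## 3 Nonnegative expansions and truncation error

We first construct families of planks. We then treat (a) functions which vanish quadratically on a graph and (b) general nonnegative functions. The lower bounds follow in Section 3.4.

### 3.1 Colored planks

Let $n\ge1$. A *flag* $(\xi,a,z)$ consists of the point $(\xi,z)$ and the hyperplane through it with slope $a$. For two flags,
$$\ell=z'-z-a\cdot(\xi'-\xi)$$
is the height of the second point above the first hyperplane.

**Lemma 3.1.** *For every $\eta>0$, there are arbitrarily large powers of two $K$ and colorings of $[0,1)^n\times[0,1)^n\times\mathbb R$ with at most $K^{n+\eta}$ colors such that flags of the same color satisfy*
$$|\xi-\xi'|^2+|a-a'|^2\le K^\eta\big(|\ell|+K^{-2}\big).$$

*Proof.* Fix integers $b\ge3$ and $T$, a large power of four $R$, and $q=R^{2b-1}$. Constants in this proof depend only on $n$ and $b$. Expand
$$\xi=\sum_iX_iq^{-i},\qquad a=\sum_iY_iq^{-i},$$
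with digits in $\{0,\dots,q-1\}^n$ and $X_i=Y_i=0$ for $i\le0$.

The color has one component for each stage $c=2-b,\dots,T$. At stage $c$, let $\rho_i=R^{b-1+2i-c}$. Let $\hat X_i,\hat Y_i$ be the remainders of $X_i,Y_i$ modulo $\rho_i$. They are integer vectors and vanish if $\rho_i\le1$. Put $\hat\xi=\sum_i\hat X_iq^{-i}$ and $\bar\xi=\xi-\hat\xi$, and define $\hat a,\bar a$ likewise.

Since $\rho_i\rho_{c-i}=q/R$, the set $I=\{i:R^{-1}\le\rho_i\le q\}$ is invariant under $i\mapsto c-i$. It has at most $b+1$ elements. Define
$$\chi=(\hat X_i/\rho_i)_{i\in I},\qquad \zeta=(\hat Y_{c-i}/\rho_{c-i})_{i\in I},\qquad \sigma=\lfloor R\zeta\rfloor-\lfloor R\chi\rfloor,$$
$$U=q^{c-1}(z-\bar a\cdot\xi)-R^{-1}\big(\tfrac12|\chi|^2+\sigma\cdot\chi/R\big).$$
The color records $\sigma$, the residue of $\lfloor R^3U\rfloor$ modulo $R^3$, and the residue of $\lfloor R\chi\rfloor$ modulo a large constant. This gives $\mathcal O(R^{n(b+1)+3})$ possibilities per stage.

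Take two flags of the same color, and write $\Delta$ for differences between them. We claim that if $\bar\xi$ and $\bar a$ agree at stage $c$ and $|\ell|\le q^{-c}$, then they agree at stage $c+1$. Indeed,
$$q^{c-1}\ell=q^{c-1}\Delta(z-\bar a\cdot\xi)-\sum_{i,j}q^{c-1-i-j}\,\hat Y_j\cdot\Delta\hat X_i .$$
The terms with $i+j<c$ are integers. Those with $i+j=c$ sum to $R^{-1}\zeta\cdot\Delta\chi$. For $i+j=c+t$ with $t\ge1$, at most $b+t$ terms are nonzero, and each has modulus at most $nR^{-1}(R^2/q)^t$. These contribute $\mathcal O(R^{-4})$ in total. Since $\zeta=\chi+\sigma/R+\mathcal O(1/R)$, we obtain
$$q^{c-1}\ell\equiv\Delta U+\frac{|\Delta\chi|^2}{2R}+\mathcal O\big(|\Delta\chi|R^{-2}+R^{-4}\big)\pmod 1 .$$
Both $q^{c-1}\ell$ and $\Delta U$ are within $R^{-3}$ of an integer, and the remaining terms are $\mathcal O(1/R)$. Hence $|\Delta\chi|^2\lesssim|\Delta\chi|/R+R^{-2}$, that is, $|\Delta\chi|\lesssim1/R$.

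The recorded residue now forces $\lfloor R\chi\rfloor$ to agree, and $\sigma$ then forces $\lfloor R\zeta\rfloor$ to agree. These are the digits which are added to $\bar\xi$ and $\bar a$ at the next stage. This proves the claim.

At stage $2-b$ we have $\bar\xi=\bar a=0$. Let $c\le T$ be the largest integer with $|\ell|\le q^{-c}$. By the claim, the digits $X_i,Y_i$ agree for $i\le(c+2-b)/2$. Thus
$$|\Delta\xi|^2+|\Delta a|^2\le2nq^{b-c-1}\le2nq^b\big(|\ell|+q^{-T}\big).$$
Put $K=q^{T/2}$. There are at most $(CR^{n(b+1)+3})^{T+b}$ colors. The assertion follows by choosing first $b$, then $T$, and then $R$ large. □

A shear leaves $\ell$ unchanged, so the lemma also holds for slopes in $[-\frac12,\frac12)^n$.

Let $B=[0,1)^n\times[-1,1)$, $0<\theta\le1$ and $\varepsilon_0>0$. A function $g$ on $[0,1)^n$ is *admissible* if $|g|\le\frac14$, $|\nabla g|\le\frac14$, and the $\theta$-Hölder seminorm of $\nabla g$ is at most $\varepsilon_0$. A *plank* of dyadic size $(h,\delta)$, $\delta\le h$, is a set
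$$\pi=\{\xi\in\omega,\ -\delta\le z-A(\xi)<\delta\}\subset B,$$
where $\omega=\xi_\omega+[0,h)^n$ is a grid cube and $A$ is affine. The map
$$\Phi_\pi(\xi,z)=\big((\xi-\xi_\omega)/h,\ (z-A(\xi))/\delta\big)$$
takes $\pi$ onto $B$. It takes the graph of $g$ above $\omega$ to the graph of a function $g_\pi$.

**Definition 3.1.** A *scheme* is a finite colored family of planks of one size, together with a selection rule. For each admissible $g$, the rule selects one plank $\pi$ above each $\omega$, such that every $g_\pi$ is admissible and the selected planks have distinct colors. A plank is *active* if it has the color of a selected plank. It is an *alias* if it is active but not selected.

Put $\beta=\theta$ if $n\le2$, and $\beta=\min\{\theta,2/(n-2)\}$ otherwise.

**Lemma 3.2.** *For every $\eta>0$ there is $\varepsilon_0>0$ with the following property. For every $\lambda>0$ there are schemes, with $\delta$ running through a geometric null sequence, such that*

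(i) *the number of colors is $\lesssim h^{-n-\eta}$, and $h\gtrsim\delta^{1/(1+\beta)+\eta}$;*

(ii) *for each admissible $g$, a point $(\xi,z)$ lies in at most $\lambda\,(z-g(\xi))^2/\delta^2$ aliases.*

*The constants in* (i) *may depend on $\lambda$.*

*Proof.* *Step 1: a basic scheme.* Take a large $K$ from Lemma 3.1, and let $L$ be the least power of two with $L\ge K^{1/\beta-1}$. Put
$$h_1=(KL)^{-1},\qquad\delta_1=h_1/K,\qquad c=1/(12n),\qquad\varepsilon_0=c/K .$$
Above a cube $\omega$ of side $h_1$, select $A(\xi)=z_0+a\cdot(\xi-\xi_\omega)$, where $z_0\in c\delta_1\mathbb Z$ is nearest to $g(\xi_\omega)$ and $a\in(c/K)\mathbb Z^n$ is nearest to $\nabla g(\xi_\omega)$. Then $|\nabla g_\pi|\le2\sqrt n\,c$ and $|g_\pi|\le3nc$. The Hölder seminorm is multiplied by $Kh_1^\theta\le1$. Hence $g_\pi$ is admissible.

The family consists of all planks selected for some $g$. With $P=\lceil K^{2\eta}\rceil$, the color of a plank records the color of the flag $(\xi_\omega,a,z_0)$ and the residues
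$$\xi_\omega/h_1\bmod LP,\qquad Ka/c\bmod P,\qquad z_0/(c\delta_1)\bmod P .$$
There are at most $h_1^{-n-\mathcal O(\eta)}$ colors.

Two planks of the same color coincide whenever their flags satisfy
$$|\ell|\lesssim\delta_1+(|\Delta\xi|+|\Delta a|)/K\tag{3.1}$$
with a constant depending only on $n$. Indeed, Lemma 3.1 then gives $|\Delta\xi|+|\Delta a|\lesssim K^{\eta-1}$. The residues force first $\Delta\xi=\Delta a=0$ and then $\Delta z_0=0$.

Condition (3.1) holds if the two planks intersect. It also holds if the first is selected and the second meets $\{|z-g|\le\delta_1\}$, because $|\nabla g-a|\lesssim1/K$ everywhere. Thus selected planks have distinct colors, and aliases avoid $\{|z-g|\le\delta_1\}$.

Moreover, a point lies in at most $K^n$ active planks. It lies in at most one of each color, and it determines $\xi_\omega/h_1\bmod L$ for the selected plank of that color.

*Step 2: iteration.* Schemes can be composed. Inside each plank $\pi$ we place the pullback of the next scheme under $\Phi_\pi$, we use tuples as colors, and we select according to $g_\pi$. Compose $J$ copies of the basic scheme and one final scheme of size $(1/W,1/W)$. The final scheme uses the selection rule above with $(K,L)$ replaced by $(1,W)$, and gives every plank its own color. The result has size $(h,\delta)=(h_1^J/W,\delta_1^J/W)$. Since $\delta_1\le2h_1^{1+\beta}$, assertion (i) follows after renaming $\eta$.

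An alias first differs from the selected plank of its color at some level $j\le J$. If it contains $(\xi,z)$, then $|z-g(\xi)|>\delta_1^j$, and its components before level $j$ are determined by $\xi$. At each of the levels $j,\dots,J$ there are at most $K^n$ choices. Each choice determines the corresponding selected component through its color. There is at most one choice at the final level.

The choice of $\beta$ gives $K^n\le\delta_1^{-2}$. Hence the number of aliases through the point is at most
$$\sum_{j\le J:\ \delta_1^j<|z-g|}K^n\delta_1^{-2(J-j)}\le2K^nW^{-2}\,(z-g)^2/\delta^2 .$$
A large power of two $W$ yields (ii). □

### 3.2 Case (a): quadratic vanishing on a graph

**Proposition 3.1.** *Let $d\ge2$, $s>2$, $\theta=\min\{1,s-2\}$ and $\eta>0$. There is $\varepsilon_0=\varepsilon_0(d,s,\eta)>0$ with the following property. Let $\mathcal F$ be bounded in $C^s(B)$, and let each $f\in\mathcal F$ satisfy $f\asymp(z-g(\xi))^2$ for some admissible $g$, with uniform constants. Then, for $0<\tau\le1$, one cone of size $\lesssim\tau^{-\varrho-\eta}$ contains, for each $f\in\mathcal F$, a function $G$ with $|f-G|\lesssim\tau$ which is piecewise polynomial on a fixed dyadic grid of side $\asymp\tau^{1/s}$.*

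*Proof.* *Step 1: a splitting.* Suppose that
$$\Lambda^{-1}\big((z-g)^2+\tau\big)\le G\le\Lambda\big((z-g)^2+\tau\big)\quad\text{on }B\tag{3.2}$$
for an admissible $g$. Take a scheme from Lemma 3.2 with $\lambda=1/(6\Lambda^2)$, and assume $\tau\le\delta^2$.

Divide $B$ into *cells*, which are cubes of side $\delta/C_0$ for a fixed power of two $C_0\ge4n$. Let $\pi^\circ$ be the union of the cells contained in $\pi$. The sets $\pi^\circ$ of the selected planks cover $\{|z-g|\le\delta/4\}$.

If $\pi$ is selected and has color $c$, put $G_c=\delta^{-2}G\circ\Phi_\pi^{-1}$. This function satisfies (3.2) with $g_\pi$, $\tau/\delta^2$ and the same $\Lambda$. In particular, $G_c\le3\Lambda$. Define $H$ by
$$G=\delta^2\sum_{c\ \mathrm{active}}\ \sum_{\pi\text{ of color }c}1_{\pi^\circ}\,G_c\circ\Phi_\pi+H.\tag{3.3}$$
On a selected plank we have $|z-g|\le5\delta/4$, so by (ii) it meets no alias. Hence $H=0$ on the selected sets $\pi^\circ$. On all other cells, the aliases contribute at most $3\Lambda\lambda(z-g)^2\le G/2$. There $G/2\le H\le G$ and $|z-g|\ge\delta/4$, so that $\sup H\lesssim\inf H$ on each cell.

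If all $G_c$ lie in one cone, the double sum lies in a cone whose size is larger by the number of colors. Its generators are $\sum_{\pi\text{ of color }c}1_{\pi^\circ}\,\phi\circ\Phi_\pi$, where $\phi$ is a generator of the first cone. They do not depend on $g$.

*Step 2: functions without breaks in $z$.* Consider all $G$ which satisfy (3.2) and are polynomial on each vertical column above the $\xi$-grid of side $1/N$. Let $\mathcal M(\tau,N)$ be the least size of a cone containing them.

Fix a scheme so thin that the constants in (i) can be absorbed by doubling $\eta$. In (3.3), $H$ is polynomial on each intersection of a column with a cell. Lemma 2.1 gives
$$\mathcal M(\tau,N)\le h^{-n-2\eta}\mathcal M\big(\tau/\delta^2,\max\{1,hN\}\big)+CN^n\qquad(\tau\le\delta^2).$$
It also gives $\mathcal M(\tau,N)\le CN^n$ for $\tau>\delta^2$. We iterate as long as $\delta^{2j}\ge\tau$ and use $h\ge\delta^{1/(1+\beta)+2\eta}$. This yields
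$$\mathcal M(\tau,N)\lesssim\tau^{-\mathcal O(\eta)}\big(N^n+\tau^{-\frac n{2(1+\beta)}}\big),\qquad0<\tau\le1.\tag{3.4}$$

*Step 3: smooth functions.* It suffices to treat $\tau=C_1\delta^s\le\delta^2$, where $C_1$ is a large constant and $\delta$ runs through the sequence of Lemma 3.2.

On each cell, let $G$ be a Taylor polynomial of $f$ plus $\tau$. Within one column of cells, we use a single Taylor polynomial for all cells which meet $\{|z-g|\le2\delta\}$. The Taylor errors are at most $\tau/2$, so (3.2) holds with $\Lambda$ depending only on $\mathcal F$.

The functions $G_c$ in (3.3) now belong to the class of Step 2, with parameters $\tau/\delta^2$ and $C_0h/\delta$. The remainder $H$ is polynomial on each cell. By (3.4), Lemma 3.2(i) and Lemma 2.1, $G$ lies in a cone of size
$$\lesssim\delta^{-d}+\tau^{-\mathcal O(\eta)}h^{-n}\Big((h/\delta)^n+(\tau/\delta^2)^{-\frac n{2(1+\beta)}}\Big)\lesssim\tau^{-\mathcal O(\eta)}\big(\tau^{-d/s}+\tau^{-\frac n{2(1+\beta)}}\big).$$
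Finally, $\beta$ equals $1$, $2/(n-2)$ or $s-2$. Accordingly, $n/(2+2\beta)$ equals $n/4$, $(n-2)/2$ or $n/(2s-2)$. Each of these is at most $\varrho$. □

### 3.3 Case (b): general nonnegative functions

We classify functions by a derivative which does not vanish. Let $\mathcal E=\{0,\dots,k+1\}^d\setminus\{0\}$. For $m\le k$, the expression $\max_{e\in\mathcal E}|P(e)|$ is a norm on the homogeneous polynomials of degree $m$.

For $m\in\{0,\dots,k\}\cup\{s\}$, let $\mathcal C_m(\Lambda,\Lambda')$ consist of the nonnegative $f\in C^s(D^*)$ such that

- the derivatives of order at least $m$, and the Hölder seminorms of the $k$-th derivatives, are bounded by $\Lambda$;
- the derivatives of order less than $m$ are bounded by $\Lambda'$ at the origin;
- if $m\le k$, then $|\partial_e^mf|\ge1$ on $D^*$ for some $e\in\mathcal E$.

We call this a class of *type $m$*. Since it grows with $\Lambda'$, we always take $\Lambda'$ large in terms of $\Lambda$. For a power of two $K$ and $j\in\{0,\dots,K-1\}^d$, put
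$$f_j(x)=K^mf\big((j+x)/K\big).$$
The index $j$ is *persistent* if $f_j\in\mathcal C_m(\Lambda,\Lambda')$.

**Lemma 3.3.** *Let $m>0$ and $f\in\mathcal C_m(\Lambda,\Lambda')$.*

(i) *If $j$ is not persistent, then $f_j$ lies in a class of smaller type, with parameters independent of $f$.*

(ii) *If $m\le k$ is odd and $K$ is large, no index is persistent.*

(iii) *If $m\le k$ is even, there is an integer $L$, independent of $K$ and $f$, with the following property. If $j$ is persistent and $j+te$ is an index with $t\in\mathbb Z$, $|t|\ge L$, then $j+te$ is not persistent and $f_{j+te}\ge2f_j+4$ on $D$.*

*Proof.* The first and third defining conditions survive the rescaling. Let $M_i$ be the largest modulus at the origin of a derivative of $f_j$ of order $i<m$. In case (i), some $M_i$ exceeds $\Lambda'$.

Choose $i$ to maximize $A^iM_i$, where $A$ is a large constant. Then $M_i\ge A^{-k}\Lambda'$, and the derivatives of order $i$ vary by $\mathcal O(M_i/A+\Lambda)$ on $D^*$. Hence $|\partial_{e'}^if_j|\ge1$ on $D^*$ for some $e'\in\mathcal E$. This proves (i).

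Now let $j$ be persistent, $m\le k$ and $x\in D$. The function $t\mapsto K^mf((j+x+te)/K)$ is nonnegative, and its $m$-th derivative has modulus at least one. Its lower derivatives at $t=0$ are bounded independently of $K$. For odd $m$ and large $K$, Taylor's formula makes it negative on one side, which proves (ii). For even $m$, it is $\gtrsim t^2$ once $|t|$ is large, which proves (iii). □

In case (iii), the index set splits into at most $CK^n$ progressions $j+L\mathbb Ze$, with $C$ independent of $K$. Each progression contains at most one persistent index.

**Theorem 3.1.** *Every bounded set of nonnegative functions in $C^s(D^*)$ is tame on $D$.*

*Proof.* We show that all classes $\mathcal C_m(\Lambda,\Lambda')$ are tame, by induction on $d$ and then on $m$. The case $m=s$ is the assertion, and the case $m=0$ follows from Lemma 2.1.

*The case $m=2\le k$ with $d\ge2$.* Fix $\eta$, and divide $D$ into dyadic cubes of a small fixed side $r_0$. We verify the condition of Lemma 2.2 on each cube. Where $f\ge r_0^2$, Lemma 2.1 suffices.

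Otherwise $f(x_0)<r_0^2$ at some point $x_0$ of the cube. Nonnegativity gives $|\nabla f(x_0)|\lesssim r_0$ and $\nabla^2f(x_0)\ge-o(1)$ as $r_0\to0$. Since $|\partial_e^2f|\ge1$, some diagonal entry of the Hessian is $\gtrsim1$. We call its coordinate $z$; the $d$ possible choices only enlarge the cone by a factor $d$.

Let $\omega$ be the base of the cube and $z_0$ its lower height. For a fixed dyadic $r_1\gg r_0$, we have $\partial_z^2f\gtrsim1$ on $3\omega\times[z_0-r_1,z_0+r_1]$. There, $f(\xi,\cdot)$ has a unique minimizer $g(\xi)=z_0+\mathcal O(r_0)$. By the implicit function theorem, $g$ is bounded in $C^{s-1}$.

The function $F(\xi)=f(\xi,g(\xi))$ is nonnegative. It is bounded in $C^s(3\omega)$, because $\nabla F=(\nabla_\xi f)(\xi,g(\xi))$. It is therefore covered by the theorem in dimension $d-1$, whose exponent is at most $\varrho$.

Moreover, $f-F\asymp(z-g)^2$. If we rescale $\omega\times[z_0-r_1,z_0+r_1)$ to $B$, then $g$ becomes admissible for small $r_0$, and Proposition 3.1 applies. The sum of the two approximants satisfies the condition of Lemma 2.2.

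*All other cases.* For odd $m\le k$, use Lemma 3.3(i) and (ii). Let $m\le k$ be even, with $m\ge4$ or $d=1$. Then $m\varrho\ge n$.

Let $G$ be as in Definition 2.1, and rescale it to functions $G_j$ in the same way as $f$. If $K^m\tau>1$, Lemma 2.1 gives $\mathcal N(\tau,N)\le C_KN^d$. Otherwise, copy each persistent $G_j$ to all cubes of its progression and subtract these copies from $G$.

The remainder vanishes on the persistent cubes. On the other cubes of these progressions, the rescaled remainder lies between $2$ and $C_K$ by Lemma 3.3(iii), so Lemma 2.1 applies. All remaining cubes are covered by the induction hypothesis. Hence
$$\mathcal N(\tau,N)\le CK^n\,\mathcal N\big(K^m\tau,\max\{1,N/K\}\big)+C_K\Psi(\tau,N),\tag{3.5}$$
where $\Psi(\tau,N)=(N^d+\tau^{-\varrho})\tau^{-\eta}$ and $C$ does not depend on $K$. Since $m\varrho\ge n$ and $K^m\tau\le1$,
$$CK^n\,\Psi\big(K^m\tau,\max\{1,N/K\}\big)\le2CK^{-m\eta}\,\Psi(\tau,N).$$
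For large $K$ the factor is at most $\frac12$, and iteration of (3.5) proves tameness.

For $m=s$, we treat each persistent cube separately. This gives (3.5) with $K^d$ in place of $CK^n$. The same argument applies because $s\varrho\ge d$. □

In $L^2$, we can confine most of the error to a thin set and gain half an order.

**Proposition 3.2.** *Let $d\ge2$, $s_d<s\le s_d+\frac12$ and $\eta>0$. For each $N$, there is a cone of size $\lesssim N^{d+\eta}$ whose $L^2(D)$-distance from every nonnegative $f$ with $\|f\|_{C^s(D^*)}\le1$ is $\lesssim N^{-s+\eta}$.*

*Proof.* We have $s_2,\dots,s_6=8,6,\frac{16}3,5,4$, and $2<s_d\le\frac72$ for $d\ge7$. Hence every even $m\le k$ satisfies $m\le s_d$.

First consider a class of type $m\le k$. For $A>0$, let $\nu(N)$ be the largest possible number of grid cubes of side $1/N$ whose triple meets $\{f\le AN^{-s_d}\}$. We claim that $\nu(N)\lesssim N^{n+\eta}$. This is clear for $m=0$. For $m>0$, Lemma 3.3 and induction on $m$ give
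$$\nu(N)\le CK^n\nu(N/K)+C_KN^{n+\eta},$$
because persistent indices occur only when $m\le s_d$. A large $K$ proves the claim.

Let $Z$ be the union of these cubes for $A=1$, and put $\tau=N^{-s_d}$. Choose a smooth function $0\le\chi\le1$ which equals one on $D\setminus Z$, is supported in the triples of the cubes outside $Z$, and has $C^{s_d}$-norm $\lesssim N^{s_d}$. Then $f-\tau\chi$ is nonnegative and bounded in $C^{s_d}(D^*)$.

We apply Theorem 3.1 with smoothness $s_d$, keeping the degree $r\ge k$. It gives a cone of size $\lesssim N^{d+\eta}$ which contains some $G\in V_{N'}$ with $|G-(f-\tau\chi)|\le\tau/4$, where $N\le N'\lesssim N$.

Let $P\in V_N$ be a piecewise Taylor approximation of $f$. For large $N$, we have $\tau/2\le P-G\le3\tau/2$ outside $Z$. By Lemma 2.1, the function $G+(P-G)1_{D\setminus Z}$ lies in a cone of size $\lesssim N^{d+\eta}$. Its $L^2$-error is
$$\lesssim N^{-s}+\tau|Z|^{1/2}\lesssim N^{-s+\eta}.$$

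For general $f$, apply Lemma 3.3(i) repeatedly with $m=s$ and $K=2$. This partitions $D$ into dyadic cubes of two kinds. Cubes of the first kind have side $1/N$, and $f\lesssim N^{-s}$ on them, so we approximate by zero. On a cube of the second kind, of side $H\ge1/N$, the rescaling of $H^{-s}f$ lies in a fixed class of type at most $k$. There we use the first part with $HN$ in place of $N$.

The root mean square error on each cube is $\lesssim N^{-s+\eta}$. The cones for all dyadic cubes together have size $\lesssim\sum_HH^{-d}(HN)^{d+\eta}\lesssim N^{d+\eta}$. □

### 3.4 Examples and truncation error estimates

Two examples supply the lower bounds.

**Example 3.1.** Let $b\ge0$ be a nonzero smooth bump supported in $D$. Put
$$\kappa(y,x)=N^{-s}\sum_{i\in\{0,\dots,N-1\}^d}y_i\,b(Nx-i),$$
with independent uniform $y_i\in\{0,1\}$. This function is bounded in $L^\infty(\Omega,C^s(D))$. Since $\mathbb E\,yy^T\ge I/4$, it has $N^d$ singular values $\gtrsim N^{-s-d/2}$. Every approximation of rank at most $N^d/2$ therefore has $L^2$-error $\gtrsim N^{-s}$.

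**Example 3.2.** Let $d\ge2$ and $\Omega=D$. With $y=(a,b)$ and $x=(\xi,z)$, put
$$\kappa_0(y,x)=\ell^2,\qquad\ell=z-b-a\cdot\xi .$$
This polynomial has rank at most $(d+1)^2$, so its SVD terminates.

To analyze $\kappa_0$, let $\mu_t$ be the measure $\mathrm d\xi\,\mathrm da\,\mathrm db$ on $\{\ell=t\}$, where $\xi,a\in(0,1)^n$ and $b\in\mathbb R$. Define
$$T_t\phi(y)=\int\phi(\xi,b+a\cdot\xi+t)\,\mathrm d\xi,\qquad T_t^*\psi(x)=\int\psi(a,z-a\cdot\xi-t)\,\mathrm da .$$

**Lemma 3.4.** *Let $\phi,\psi\ge0$ be measurable on $(0,1)^n\times\mathbb R$, and let $0\le t_0<t\le2\delta$. Put $w'=\int\phi\psi\,\mathrm d\mu_{t_0}$, and assume that $w=\int\phi\psi\,\mathrm d\mu_t$ is finite. Then, for $L>0$,*
$$T_t\phi(y)\,T_t^*\psi(x)\le(8\pi L\delta)^n\,\phi(x)\psi(y)\tag{3.6}$$
*holds outside a set of $\phi\psi\mu_t$-measure at most $n(w'+7L^{-1/2}w)$.*

*Proof.* Let first $n=1$. Plancherel's theorem, applied in $b$ and then in $a$, gives
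$$\|T_t-T_{t_0}\|^2_{L^2\to L^2}\le\sup_{\lambda\ne0}\frac{2\pi}{|\lambda|}\big|e^{i\lambda(t-t_0)}-1\big|^2\le8\pi\delta=:\epsilon^2 .$$
The measure $\nu=\phi\psi\mu_t$ has marginal densities $\phi\,T_t^*\psi$ and $\psi\,T_t\phi$. Let
$$A_i=\{2^i\le T_t^*\psi/\phi<2^{i+1}\},\qquad B_j=\{2^j\le T_t\phi/\psi<2^{j+1}\},$$
and let $p_i,q_j$ be their marginal masses. Then $\sum p_i=\sum q_j=w$, $\|\phi1_{A_i}\|_2^2\le2^{-i}p_i$ and $\|\psi1_{B_j}\|_2^2\le2^{-j}q_j$. Hence
$$\nu(A_i\times B_j)\le\int_{A_i\times B_j}\phi\psi\,\mathrm d\mu_{t_0}+\epsilon\,2^{-(i+j)/2}\sqrt{p_iq_j}.$$
Inequality (3.6) can fail only where $2^{i+j+2}>L\epsilon^2$. We sum over these pairs, using the Cauchy–Schwarz inequality for each fixed $i+j$. The result is at most $w'+7L^{-1/2}w$.

For general $n$, define the partial transforms
$$U_i(\xi_{\le i},a_{>i},v)=\int\phi\Big(\xi,v+\sum_{j>i}a_j\xi_j\Big)\mathrm d\xi_{>i},\qquad W_i(\xi_{\le i},a_{>i},v)=\int\psi\Big(a,v-\sum_{j\le i}a_j\xi_j\Big)\mathrm da_{\le i}.$$
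Put $v_i=b+\sum_{j\le i}a_j\xi_j$. On $\{\ell=t\}$, we evaluate $U_i$ at $v_i+t$ and $W_i$ at $v_i$. Then $U_n=\phi$, $W_0=\psi$, $U_0=T_t\phi$ and $W_n=T_t^*\psi$.

Fix $1\le i\le n$, replace the variable $b$ by $v_{i-1}$, and integrate out $\xi_{>i}$ and $a_{<i}$. For fixed $(\xi_{<i},a_{>i})$, this turns $\nu$ into the planar measure of the pair $(U_i,W_{i-1})$. The same is true at level $t_0$. The planar transforms of this pair are $U_{i-1}$ and $W_i$. By the case $n=1$,
$$U_{i-1}W_i\le L\epsilon^2\,U_iW_{i-1}$$
outside a set of $\nu$-measure at most $w'+7L^{-1/2}w$. The density $U_iW_{i-1}$ is positive and finite $\nu$-almost everywhere. We may thus multiply the $n$ inequalities and cancel, which gives (3.6). □

**Proposition 3.3.** *For $d\ge2$ there is $c>0$ with the following property. Let $\kappa_M=\sum_{m=1}^M\psi_m\phi_m$ have nonnegative factors, and let $\|\kappa_M-\kappa_0\|_{L^1}\le1$. If $0<\delta\le\frac14$ and $M\le c\delta^{-\gamma_d}$, then*
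$$\int_{\{0<\ell<2\delta\}}|\kappa_M-\kappa_0|\,\mathrm dx\,\mathrm dy\ge c\delta^3.\tag{3.7}$$

*Proof.* Extend all functions by zero. Suppose that the integral is at most $\vartheta^3\delta^3$ for a small constant $\vartheta$. We show that $M\gtrsim\delta^{-\gamma_d}$.

There are levels $t_0\in(0,\vartheta\delta)$ and $t\in(\delta,2\delta)$ on which the integral of $|\kappa_M-\kappa_0|$ is at most $\vartheta^2\delta^2$. Since $\mu_t(D\times D)\asymp1$, we get
$$w=\int\kappa_M\,\mathrm d\mu_t\asymp\delta^2,\qquad\int\kappa_M\,\mathrm d\mu_{t_0}\le2\vartheta^2\delta^2 .$$
Choose $(m,x,y)$ at random with law $w^{-1}\phi_m\psi_m\mu_t$. Where $\kappa_M>8\delta^2$ on this level, we have $\kappa_M\le2|\kappa_M-\kappa_0|$. Together with Lemma 3.4, for small $\vartheta$ and large $L$, this shows that
$$\phi_m\psi_m\le8\delta^2\qquad\text{and}\qquad T_t\phi_m\,T_t^*\psi_m\lesssim\delta^{n+2}\tag{3.8}$$
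hold simultaneously with probability greater than $\frac12$.

Let $w_m=\int\phi_m\psi_m\,\mathrm d\mu_t$. Direct integration shows that each of the following six inequalities fails with probability at most $\frac1{12}$:
$$\psi_mT_t\phi_m\ge\frac w{12M},\qquad\phi_mT_t^*\psi_m\ge\frac w{12M},$$
$$T_t\phi_m\ge\frac{w_m}{12\|\psi_m\|_1},\qquad T_t^*\psi_m\ge\frac{w_m}{12\|\phi_m\|_1},\qquad w_m\ge\frac w{12M},\qquad w_m\ge\frac{w\|\phi_m\|_1\|\psi_m\|_1}{12\|\kappa_M\|_1}.$$
Hence all of them hold at some point together with (3.8).

The first two give $\delta^4M^{-2}\lesssim\delta^{n+4}$, that is, $M\gtrsim\delta^{-n/2}$. Since $\|\kappa_M\|_1\lesssim1$, the last four give $\delta^4M^{-1}\lesssim\delta^{n+2}$, that is, $M\gtrsim\delta^{-(n-2)}$. □

We can now state the main result.

**Theorem 3.2.** *Let $d\ge1$, $s>0$, $\eta>0$ and $M\ge2$. Then*
$$M^{-\min\{s,s_d\}/d}\lesssim E_M^+(s,d)_\infty\lesssim M^{-\min\{s,s_d\}/d+\eta},$$
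$$M^{-s/d}\lesssim E_M^+(s,d)_2\lesssim M^{-\min\{s,s_d+1/2\}/d+\eta}.$$
*For $d\ge2$, moreover,*
$$E_M^+(s,d)_2\gtrsim M^{-s_d/d}\max\big\{M^{-1/(2\gamma_d)},\,(M\log M)^{-1/4}\big\}.\tag{3.9}$$
*In the upper bounds, the factors $\phi_m$ can be chosen independently of $\Omega$ and $\kappa$.*

*Proof.* The map $\Theta(x)=(\sin^2(\pi x_i/2))_{i=1}^d$ sends $\mathbb R^d$ to $\bar D$. It restricts to a homeomorphism of $D$ with bounded Jacobian. If $f\in C^s(D)$ is nonnegative, then $f\circ\Theta$ is nonnegative on $D^*$, and its $C^s$-norm is $\lesssim\|f\|_{C^s(D)}$.

Apply Theorem 3.1 with Lemma 2.2, or Proposition 3.2, to the normalized function $\kappa(y,\Theta(\cdot))$. For $s>s_d+\frac12$, first embed $C^s$ into $C^{s_d+1/2}$. Composing the generators with $\Theta^{-1}$ gives the upper bounds. To obtain measurable $\psi_m$, take the first nonnegative rational coefficient vector, in a fixed enumeration, whose error is at most twice the bound.

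Example 3.1 gives the lower bound $M^{-s/d}$ in both norms. For $d\ge2$ and large $M$, apply Proposition 3.3 with $\delta\asymp M^{-1/\gamma_d}$, and put $E=\kappa_M-\kappa_0$. The layer in (3.7) has measure at most $2\delta$. Thus
$$\|E\|_\infty\gtrsim\delta^2\asymp M^{-s_d/d},\qquad\|E\|_2\gtrsim\delta^{5/2}.$$

It remains to prove the second bound in (3.9). Let $W$ equal $\operatorname{sign}E$ on the layer and zero elsewhere. The set of $y$ for which both $x$ and $x'$ lie in the layer has measure $\lesssim\delta^2/(|x-x'|+\delta)$. The Schatten norm of the integral operator with kernel $W$ therefore satisfies
$$\|W\|_{S_4}^4\lesssim\delta^4\int_D\int_D\frac{\mathrm dx\,\mathrm dx'}{(|x-x'|+\delta)^2}\lesssim\delta^4\log M .$$
Since $E$ has rank $\mathcal O(M)$, we obtain
$$\delta^3\lesssim\int WE\le\|W\|_{S_4}\|E\|_{S_{4/3}}\lesssim\delta\,(M\log M)^{1/4}\|E\|_2 .\qquad\square$$

For $d=2$, the $L^2$-exponent is thus exactly $\min\{s/2,17/4\}$. For all $d\ge2$, the critical smoothness in $L^2$ lies between $s_d+\frac12$ and $s_d+d/(2\gamma_d)$, and both bounds tend to $\frac52$ as $d\to\infty$. Since $\kappa_0$ is a polynomial, (3.9) also holds for the nonnegative functions in the class $L^2(\Omega,H^s(D))$ of [9].

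## 4 Application to elliptic PDEs with random coefficient

For $f\in H^{-1}(D)$, let $u(y,\cdot)\in H_0^1(D)$ solve
$$a_y(u,v):=\int_D\kappa(y,x)\nabla u\cdot\nabla v\,\mathrm dx=\langle f,v\rangle\qquad\text{for all }v\in H_0^1(D).$$
We write $a_{M,y}$ and $u_M$ for the form and the solution with a truncated coefficient $\kappa_M$.

**Assumption 4.1.** *We have $\|\kappa\|_{L^\infty(\Omega,C^s(D))}\le1$ and $\kappa\ge\alpha>0$.*

**Theorem 4.1.** *Let $\varrho=d/\min\{s,s_d\}$ as before.*

(i) *Under Assumption 4.1, for every $M$ and $\eta>0$ there is a coefficient $\kappa_M=\alpha+\sum_{m=1}^M\psi_m\phi_m$ with nonnegative factors such that, for almost every $y$,*
$$|u(y,\cdot)-u_M(y,\cdot)|_{H^1(D)}\lesssim\alpha^{-2}M^{-1/\varrho+\eta}\|f\|_{H^{-1}(D)}.$$

(ii) *Fix a sufficiently small $c_0=c_0(d,s)>0$. Let $M(\alpha)$ be the least $M$ such that every $\kappa$ satisfying Assumption 4.1 has an $M$-term model with nonnegative factors for which*
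$$|a_{M,y}(v,v)-a_y(v,v)|\le c_0\,a_y(v,v)\quad\text{for all }v\in H_0^1(D)\text{ and almost every }y.\tag{4.1}$$
*Then $M(\alpha)=\alpha^{-\varrho+o(1)}$ as $\alpha\to0$.*

*Proof.* Apply Theorem 3.2 to $\kappa-\alpha$. Since $\kappa_M\ge\alpha$, subtracting the weak formulations gives
$$|u-u_M|_{H^1}\le\alpha^{-2}\|\kappa-\kappa_M\|_\infty\|f\|_{H^{-1}}.$$
This proves (i). The accuracy $\|\kappa-\kappa_M\|_\infty\le c_0\alpha$ gives the upper bound in (ii).

Conversely, test (4.1) with $v=\chi(x)\sin(\lambda x_1)$, where $\chi\in C_0^\infty(D)$, and let $\lambda\to\infty$. This shows $|\kappa_M-\kappa|\le c_0\kappa$ almost everywhere.

For $d\ge2$, take $\kappa=\alpha+c_1\kappa_0$ with a small fixed $c_1$, and let $\delta=C\sqrt\alpha$. If $C$ is large and $c_0$ is small, then $\kappa_M/c_1$ violates (3.7). Hence $M\gtrsim\alpha^{-\gamma_d/2}$.

For any $d$, take instead $\alpha$ plus a small multiple of the function in Example 3.1, with $N^{-s}\asymp\alpha$. This gives $M\gtrsim\alpha^{-d/s}$. □

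In part (i), the lower ellipticity constant $\alpha$ is preserved for every $M$. No assumption on the Karhunen–Loève variables or on the truncated series is needed.

## 5 Concluding remarks

We have determined the exponent of best uniform nonnegative $M$-term approximation for Hölder classes in every dimension. It equals the SVD exponent up to the smoothness $s_d$ and is constant beyond it. For $d\ge2$, the obstruction is already present for a polynomial whose SVD is finite.

Three questions remain open. First, our upper bounds lose a factor $M^\eta$, and their constants are too large for direct numerical use. Second, for $d\ge3$ we have not determined the saturated $L^2$-exponent. It lies between $2/\gamma_d+1/(2d)$ and $2/\gamma_d+\min\{1/4,\,1/(2\gamma_d)\}$. Third, our upper bounds reach $H^s(D)$ only through the Sobolev embedding, so the critical smoothness for the Sobolev classes themselves is still unknown.
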